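# Learning Topology from Expected Persistence Measures of Small Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large dataset is often summarized by averaging the persistence diagrams of many small random samples. We determine which topological invariants of a closed submanifold of Euclidean space can be learned from the resulting expected persistence measures when the sample size is bounded. For uniform samples, we show that the Euler characteristic of a $d$-manifold is determined by samples whose size depends only on $d$. This holds for both the Čech and the Vietoris-Rips filtration, and in the first case $\lfloor 3d/2\rfloor+1$ points suffice. Nothing else can be learned. For every $n$, any two closed $d$-manifolds with the same Euler characteristic have embeddings in a unit ball, with reach bounded below in terms of $d$ alone, whose $n$-point distance matrices have the same law. If the sampling density may differ from uniform, however slightly, then the Euler characteristic is lost as well.

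## 1. Introduction

Persistent homology assigns to a point cloud a *persistence diagram*, a finite multiset in the birth-death plane $\mathbb W=\{(s,t)\in\mathbb R^2 \mid s<t\}$. The diagram records the scales at which homology classes of the Čech or Vietoris-Rips filtration appear and disappear. When the point cloud is a dense sample of a manifold, the homology of the manifold can be read from the diagram. The number of points required grows with the volume of the manifold, and the computation soon becomes expensive.

One alternative is to draw many small samples and average their diagrams. The averages converge to a Radon measure on $\mathbb W$, the *expected persistence measure* [CD19]. Elchesen, Hartsock, Perea and Rask [EHPR22] use these measures as features for supervised learning. In one experiment they classify spheres, tori, circles and annuli without error from repeated samples of ten points. They ask how the expected persistence measure is related to the persistence of the space being sampled.

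In this paper, we answer this question for closed manifolds and samples of bounded size. We allow unlimited repetition, so the expected measures are known exactly, and we place no restriction on how they are processed. We then ask which topological invariants of the manifold they determine.

### 1.1. Contributions

Our main result is that a diffeomorphism invariant of closed $d$-manifolds is determined by the expected persistence measures of uniform samples of bounded size if and only if it is a function of the Euler characteristic (Theorem 6.1).

We first prove two Gauss-Bonnet formulas for small samples. For the Čech filtration, we express the Euler characteristic explicitly in terms of samples of at most $\lfloor 3d/2\rfloor+1$ points (Theorem 3.3). This number does not depend on the volume, the curvature, the topology or the ambient dimension. For the Vietoris-Rips filtration, we prove a formula whose sample size again depends only on $d$, and which also holds for geodesic distances (Theorem 4.3). For surfaces, three points suffice (Proposition 4.4).

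We then prove the converse in a strong form (Theorem 5.8). Any two closed $d$-manifolds with the same Euler characteristic can be embedded so that no function of the distances among $n$ random points distinguishes them in law. The embeddings lie in a unit ball and have reach at least $\tau_d>0$, so the homology that is missed has persistence bounded below independently of $n$ (Corollary 6.3). With densities arbitrarily close to uniform, the same holds for *any* two closed $d$-manifolds.

### 1.2. Related Work

Laws of diagrams of samples of fixed size were introduced in [BGMP14]. They are images of Gromov's distance matrix laws, which determine a metric measure space when all sample sizes are used [Gro99]. In [GM24], four-point diagrams are shown to detect the curvature of model surfaces and the homotopy type of certain graphs. Sampling rates for distance matrix laws are given in [BGM+26]. Approximation of a diagram by subsamples of growing size is studied in [CM22], and inverse theorems for labeled subsamples are proved in [SWB22]. The two-point law is studied in [MN22] through volume expansions and counterexamples. For surfaces with geodesic distance, it gives the Euler characteristic by the classical Gauss-Bonnet theorem. Densities that are indistinguishable in a large-sample limit appear in [VFKS20, FH24].

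The special role of the Euler characteristic among locally computable invariants is known for perceptrons [MP69], curvature integrals [Gil95] and simplicial complexes [Lev92]. Those results restrict the form of the formula. Ours concern the information in the data, and so apply to every learning method.

We borrow several ideas. Counting Čech simplices by critical points follows [BA14, BM15]. The vertex formula in Section 4.3 appears in [Lev92]. Embedding by bump functions centered on a net is a device of Riemannian convergence theory [Gro99]. Expressing surgery by cutting and pasting comes from [KKNO73], where the Euler characteristic is shown to be the only unoriented cut-and-paste invariant. We need a version in which all gluing maps are isometries and no auxiliary manifolds remain. Lemma 5.6 is due to Conner and Floyd [CF65].

## 2. Background

### 2.1. Shapes and Filtrations

Manifolds are smooth and of dimension $d\ge1$. They need not be connected or orientable. A *shape* is a nonempty closed submanifold $X\subset\mathbb R^N$, for any $N$, with the Euclidean distance. We write $V$ for its volume, $\mu=\mathrm{vol}/V$ for its uniform measure, and $\omega_d$ for the volume of the unit ball in $\mathbb R^d$.

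By [Fed59, Theorem 4.18], the *reach* of $X$ is the largest $\tau$ such that
$$\operatorname{dist}(x-y,T_yX)\le |x-y|^2/2\tau\qquad\text{for all }x,y\in X. \tag{2.1}$$
It is positive, and for $r<\tau$ the $r$-neighborhood of $X$ deformation retracts to $X$. Writing $X$ as a graph over $T_yX$ gives, uniformly in $y\in X$,
$$\mathrm{vol}(X\cap B(y,r))=\omega_dr^d+O(r^{d+2}). \tag{2.2}$$

A finite set enters the *Čech filtration* at the radius of its smallest enclosing ball. It enters the *Vietoris-Rips filtration* at its diameter. Both values are functions of the distance matrix. Homology is taken over a fixed field.

**Theorem 2.1** ([NSW08] for Čech, [Maj23] for Vietoris-Rips). *For every shape $X$ there are $\alpha,r_0>0$ with the following property. If $r\le r_0$ and $S\subset X$ is finite and $\alpha r$-dense, then both complexes of $S$ at scale $r$ are homotopy equivalent to $X$. The Vietoris-Rips statement also holds for closed Riemannian manifolds with geodesic distance.*

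Cover $X$ by $O(r^{-d})$ balls of radius $\alpha r/2$ centered on $X$. For $m$ independent uniform points, or for a Poisson process of intensity $m\cdot\mathrm{vol}$, a union bound gives
$$\mathbb P(\text{the sample is not }\alpha r\text{-dense})\le Cr^{-d}e^{-cmr^d}. \tag{2.3}$$

### 2.2. Expected Persistence Measures

Let $\mathbb X_m=(x_1,\dots,x_m)$ consist of independent points with law $\mu$. Let $D_k(\mathbb X_m)$ be its degree $k$ diagram, without the infinite bar, viewed as a counting measure on $\mathbb W$. The *expected persistence measure* is $E_{m,k}(X):=\mathbb E[D_k(\mathbb X_m)]$. Let $p_j(r)$ be the probability that $\mathbb X_j$ spans a simplex at scale $r$.

**Lemma 2.2.** *For either filtration and $n\ge2$, the measures $E_{m,k}(X)$ with $m\le n$ and $k\ge0$ determine $p_1,\dots,p_n$, as well as $d$ and $V$.*

*Proof.* Let $e_m(r)$ be the expected Euler characteristic of the complex of $\mathbb X_m$ at scale $r$. Computing it from Betti numbers and from simplices gives
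$$e_m(r)=1+\sum_k(-1)^kE_{m,k}\big([0,r]\times(r,\infty)\big)=\sum_{j=1}^m(-1)^{j-1}\binom mj p_j(r). \tag{2.4}$$
This is a triangular system for the $p_j$. By (2.2), $p_2(r)\sim\omega_dr^d/V$ as $r\to0$ in the Vietoris-Rips case. In the Čech case, $2r$ replaces $r$ on the right. ∎

### 2.3. Cobordism

We use unoriented cobordism throughout. The parity of the Euler characteristic is a cobordism invariant. Let $s_d$ denote the $d$-th power sum of the Stiefel-Whitney roots.

**Theorem 2.3** ([Tho54]). *The cobordism ring is a polynomial ring over $\mathbb F_2$, with one generator in each dimension $d$ such that $d+1$ is not a power of two. Any closed $d$-manifold $M$ with $s_d[M]\neq0$ may be taken as that generator.*

A connected $(d+1)$-dimensional cobordism with nonempty ends has a handle decomposition with indices in $\{1,\dots,d\}$, attached in order of increasing index. Canceling pairs of consecutive indices may be added at will [Mil65]. A handle of index $q$ changes the level set by replacing a tube $S^{q-1}\times D^{d-q+1}$ with $D^q\times S^{d-q}$.

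## 3. The Euler Characteristic from Čech Persistence Measures

In this section, we extrapolate from small samples to the expected Euler characteristic of a very large one. This is possible because all relevant balls of a given small radius have nearly the same measure. We fix a shape $X\subset\mathbb R^N$ of reach $\tau$. Constants may depend on $X$.

### 3.1. Critical Tuples

For a tuple $\sigma$ in $X$, let $B_\sigma$ be its smallest enclosing ball, let $\rho_\sigma$ be the radius, and put $g_\sigma=\mu(B_\sigma)$. Call $\sigma$ *critical* if every nonempty proper subtuple has smaller radius. A critical tuple has at most $N+1$ points. They lie on $\partial B_\sigma$, and their convex hull contains the center.

Let $A_k(r)$ be the event that $\mathbb X_k$ is critical with radius at most $r$. If $\phi(\rho,t)$ is a polynomial in $t$ whose coefficients are bounded measurable functions of $\rho$, define
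$$\Lambda_r(\phi):=\sum_{k=2}^{N+1}\frac1{k!}\,\mathbb E\Big[1_{A_k(r)}\,\partial_t^k\phi(\rho_{\mathbb X_k},g_{\mathbb X_k})\Big].$$

**Lemma 3.1.** *Let $r<\tau$.*

1. *$\Lambda_r(c(\rho)t^j)$ equals $\int_{(0,r]}c\,dp_j$ for $j\ge2$, and vanishes for $j\le1$.*
2. *Almost surely, the Čech complex of $\mathbb X_m$ at scale $r$ has Euler characteristic at most $(m+1)^{N+1}$ in absolute value.*

*Proof.* If a sphere of radius less than $\tau$ is tangent to $X$ at a point, then by (2.1) it meets $X$ only there. Otherwise it is transverse to $X$. In both cases it has $\mu$-measure zero. So, almost surely, each subtuple $\sigma$ of the sample with $\rho_\sigma\le r$ has exactly one critical subtuple with the same ball, namely its points on $\partial B_\sigma$.

A given subtuple $\sigma'$ of size $k$ plays this role for $\mathbb X_j$ exactly when it is critical and the other $j-k$ points lie in $B_{\sigma'}$. Since $\partial_t^kt^j/k!=\binom jkt^{j-k}$, this proves (1).

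For (2), group the simplices by their critical subtuples. Each group is an interval in the Boolean lattice, and so contributes $0$ or $\pm1$. ∎

Put $v(\rho):=\omega_d\rho^d/V$.

**Lemma 3.2.** *For all small $r$:*

1. *every critical $\sigma$ with $\rho_\sigma\le r$ satisfies $|g_\sigma-v(\rho_\sigma)|\le Cr^{d+2}$;*
2. *$\mathbb P(A_k(r))\le Cr^{(d+2)k-3d-2}$ for $2\le k\le N+1$.*

*Proof.* Write $B_\sigma=B(c,\rho)$ and let $y\in X$ be nearest to $c$. Then $c-y$ is normal to $X$ at $y$, and $B_\sigma\subset B(y,2\rho)$. By (2.1),
$$|\langle x-y,c-y\rangle|\le 2\rho^2|c-y|/\tau\qquad\text{for }x\in X\cap B(y,2\rho).$$
Since $c$ is a convex combination of the points of $\sigma$, it follows that $|c-y|\le2\rho^2/\tau$. Hence $|x-c|^2=|x-y|^2+O(\rho^4)$ for all such $x$. So $X\cap B_\sigma$ lies between the two sets $X\cap B(y,\rho\pm C\rho^3)$, and $\sigma$ lies in the shell between them. Now (1) follows from (2.2).

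For (2), suppose that $\rho\in(s/2,s]$. Round $y$ to an $s^3$-net of $X$, and round $\rho$ to a multiple of $s^3$. This places $\sigma$ in one of $O(s^{-3d-2})$ fixed shells, each of measure $O(s^{d+2})$ by (2.2). The probability of this is $O(s^{(d+2)k-3d-2})$. For $k\ge3$ the exponent is positive, and we sum over $s=2^{-i}r$. For $k=2$ we use $\mathbb P(A_2(r))\le Cr^d\le Cr^{2-d}$. ∎

### 3.2. An Explicit Formula

**Theorem 3.3.** *Let $n=\lfloor3d/2\rfloor+1$ and $r_m=(\log^2m/m)^{1/d}$. Let $\sum_{j=0}^nc_{m,j}(\rho)t^j$ be the degree $n$ Taylor polynomial of $(1-t)^m$ at $t=v(\rho)$. Then*
$$\chi(X)=\lim_{m\to\infty}\Big(m-\sum_{j=2}^n\int_{(0,r_m]}c_{m,j}\,dp_j\Big).$$
*In particular, $\chi(X)$ is determined by the expected Čech persistence measures of samples of at most $n$ points.*

*Proof.* Write $r=r_m$ and $L=mr^d=\log^2m$. The probability in (2.3) decays faster than any power of $m$. So Theorem 2.1 and Lemma 3.1(2) give $e_m(r)\to\chi(X)$.

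By (2.4) and Lemma 3.1(1), $e_m(r)=m-\Lambda_r((1-t)^m)$. It therefore suffices to show that $\Lambda_r(R)\to0$, where $R(\rho,t)$ is the Taylor remainder.

For $k\le n$ we have $|\partial_t^kR(\rho,g)|\le m^{n+1}|g-v(\rho)|^{n+1-k}$. By Lemma 3.2, the $k$-th term of $\Lambda_r(R)$ has absolute value at most
$$Cm^{n+1}r^{(d+2)(n+1-k)}r^{(d+2)k-3d-2}=CL^{n+1}r^{2n-3d}.$$
For $k>n$ we have $|\partial_t^kR|\le m^k$, which gives the bound $CL^kr^{2k-2-3d}\le CL^kr^{2n-3d}$. There are $N$ terms and $2n>3d$, so their sum tends to zero. The last assertion follows from Lemma 2.2. ∎

## 4. The Euler Characteristic from Vietoris-Rips Persistence Measures

Whether a set spans a Vietoris-Rips simplex is not decided by a single ball, so a different argument is needed. We show that one coefficient in the expansion of each $p_j$ lies in a fixed finite-dimensional space of invariants. We then show that the Euler characteristic lies in the span of these coefficients.

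In this section, $X$ is either a $d$-dimensional shape or a closed Riemannian $d$-manifold with geodesic distance. Lemma 2.2 holds in both cases, with the same proof.

### 4.1. Local Invariants

Let $\xi$ be an orthonormal frame at a point of $X$, and let $w$ be the Jacobian of $\exp_\xi:\mathbb R^d\to X$. The map
$$\theta(u)=u\Big(d\int_0^1s^{d-1}w(su)\,ds\Big)^{1/d}=u+O(|u|^3)$$
also has Jacobian $w$. So $\phi_\xi=\exp_\xi\circ\,\theta^{-1}$ is a volume-preserving chart. Define
$$f_r(u,u'):=r^{-2}\operatorname{dist}\big(\phi_\xi(ru),\phi_\xi(ru')\big)^2.$$
For bounded $u,u'$ and small $r$, including $r=0$, this function is smooth in $(r,u,u')$, with bounds uniform in $\xi$. Its Taylor series in $r$ is
$$|u-u'|^2+r^2J_2(u,u')+r^3J_3(u,u')+\cdots,$$
where $J_l$ is a homogeneous polynomial of degree $l+2$. There is no term linear in $r$, because squared distance has no cubic term in normal coordinates, for either distance. Thus $f_r=f_0+r^2R_r$ with $R$ smooth.

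Give the coefficients of $J_l$ weight $l$. Let $\mathcal P_l$ be the space of functions of $(X,\xi)$ that are polynomials in the coefficients of $J_2,J_3,\dots$, homogeneous of weight $l$. Averaging over frames and integrating over $X$ gives a space $\mathcal I_l$ of functions of $X$. These spaces are finite-dimensional. Hence they, and all their subspaces, are closed under pointwise limits.

### 4.2. Expansions for Random Graphs

Fix a smooth probability density $\nu$ on $\mathbb R^d$ that is supported in $B(0,3)$ and equals a constant $\nu_0>0$ on $B(0,2)$. We choose it so that $|\nabla^i\nu|\le C_i\nu^{1/2}$ for all $i$, as holds for the usual bump functions.

Let $u_0=0$, and let $u_1,\dots,u_j$ be independent with density $\nu$. For a pair $e=\{a,b\}$ write $f_r(e)=f_r(u_a,u_b)$. Let $G_r$ be the graph on $\{0,\dots,j\}$ whose edges are the pairs with $f_r(e)\le1$.

For $h>0$, call a graph on these vertices *$h$-compatible* if it contains every pair with $|u_a-u_b|\le1-h$ and no pair with $|u_a-u_b|\ge1+h$. For a real function $\Psi$ of graphs, let the random variable $\Psi_h^*$ be the maximum of $|\Psi|$ over the $h$-compatible graphs.

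The hypersurfaces $f_r(e)=1$ need not meet transversally. The next lemma shows that this failure is rare enough to allow an expansion to order $d$, which is the order we need.

**Lemma 4.1.** *There are $K$ and $q\ge2$, depending only on $d$, with the following property. For every $j$ and $\Psi$ there are $\Pi_l\in\mathcal P_l$ such that*
$$\Big|\mathbb E\Psi(G_r)-\sum_{l=0}^d\Pi_l(X,\xi)r^l\Big|\le C(j+1)^K\|\Psi_h^*\|_{L^q}\,r^{d+1/2}\qquad(0<r\le r_0),$$
*where $C$ and $r_0$ depend only on $X$ and $h$.*

*Proof.* Choose $\beta<1$, $q\ge2$ and an integer $k\ge d$ such that
$$\beta(d+1)(1-1/q)\ge d+\tfrac12,\qquad(1-\beta)(k+1)\ge d+\tfrac12.$$
Put $M=(j+1)^K\|\Psi_h^*\|_{L^q}$, where $K$ is large enough to absorb the powers of $j+1$ below. Fix a small $\varrho=2^{-i}$, put $\delta=\varrho^\beta$, and let $0\le r\le\varrho$. We may assume that $|f_r-f_0|\le\delta$ and $2\delta<h$. We first approximate $\mathbb E\Psi(G_r)$ on $[0,\varrho]$ by a polynomial of degree $k$.

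*Step 1: few pairs are near the threshold.* Write $1_{(-\infty,1]}=s+\zeta$. Here $s:\mathbb R\to[0,1]$ is smooth, equals $1$ below $1-\delta$, vanishes above $1$, and satisfies $|s^{(i)}|\le C_i\delta^{-i}$. Let $\hat\Psi$ be the multilinear extension of $\Psi$ in the edge indicators. Then
$$\Psi(G_r)=\sum_S\zeta_S\,\partial_S\hat\Psi(\mathbf s),\qquad\zeta_S=\prod_{e\in S}\zeta(f_r(e)),\qquad\mathbf s=\big(s(f_r(e))\big)_e, \tag{4.1}$$
where $S$ runs over sets of pairs.

Let $H$ be the graph of pairs with $|f_0(e)-1|\le2\delta$. Only sets $S\subset H$ contribute to (4.1). For any $S\subset H$, the derivative $\partial_S\hat\Psi(\mathbf s)$ is an alternating sum of $2^{|S|}$ averages of $\Psi$ over $h$-compatible graphs. Hence
$$|\partial_S\hat\Psi(\mathbf s)|\le2^{|S|}\Psi_h^*\qquad(S\subset H). \tag{4.2}$$

The *rank* of $S$ is the number of edges in a spanning forest. There are $O((j+1)^{2d})$ sets of rank at most $d$, each of bounded size. Keeping only these terms leaves (4.1) unchanged unless $H$ contains a forest with $d+1$ edges. That event has probability $O((j+1)^{2d+2}\delta^{d+1})$. By (4.2) and Hölder's inequality, the truncation changes the expectation by $O(M\varrho^{d+1/2})$.

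*Step 2: few forests are degenerate.* Fix $S$ of rank $m$, with $1\le m\le d$, and a rooted spanning forest of $S$. If the vertex $0$ occurs, take it as a root. We use as coordinates the $d\times m$ matrix $v$ of edge vectors of the forest, together with the positions $y$ of the roots other than $0$ and of the remaining vertices. This change of coordinates has Jacobian one. Exactly $m$ factors of $\prod_a\nu(u_a)$ depend on $v$, and the other factors form the density of $y$.

On the support of $\zeta_S$, each column of $v$ has length $1+O(\delta)$. If in addition $\sigma_{\min}(v)\le2\delta$, then some column is within $O(\delta)$ of the span of the others. These conditions together have probability $O(\delta^m\delta^{d-m+1})=O(\delta^{d+1})$.

Let $c=c(d)<1$ be small. Take a partition of unity $(\psi_{\bar v})$ on the space of matrices $v$, with $\psi_{\bar v}$ supported in $B(\bar v,c\delta)$, with bounded overlap, and with $i$-th derivatives $O(\delta^{-i})$. Discarding all pieces with $\sigma_{\min}(\bar v)\le\delta$, for all $S$, again costs $O(M\varrho^{d+1/2})$.

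*Step 3: the remaining pieces are smooth in $r$.* Fix $y$ and put $F_r(v)=(f_r(e))_{e\in S}$. The components of $F_0$ are linearly independent linear functions of $v^Tv$. Indeed, the Gram matrix of the edges of a tree and the squared distances between its vertices determine each other linearly. The derivative of $v\mapsto v^Tv$ has the right inverse $\dot G\mapsto\frac12v(v^Tv)^{-1}\dot G$. So $A=DF_0(\bar v)$ has a right inverse $A^+$ of norm at most $C_d/\delta$. Substitute
$$z=v+A^+\big(F_r(v)-F_0(\bar v)-A(v-\bar v)\big).$$
Then $F_r(v)=F_0(\bar v)+A(z-\bar v)$. In the variable $z$, the discontinuous factor $\zeta_S$ therefore does not depend on $r$.

In the rescaled variables $\hat v=(v-\bar v)/\delta$, $\hat z=(z-\bar v)/\delta$ and $\hat r=r/\delta$, the substitution reads
$$\hat z=\hat v+\delta A^+\big(F_0(\hat v)+\hat r^2(R_r(e))_{e\in S}\big).$$
The matrix $\delta A^+$ is bounded and $\hat r\le\varrho^{1-\beta}$ is small. So this is a diffeomorphism on $|\hat v|\le2c$, and its inverse has bounded derivatives of each order in $(\hat z,\hat r)$.

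Now differentiate the piece $k+1$ times in $r$ at fixed $z$. Each derivative costs a factor $O((j+1)^2/\delta)$. A derivative of $s(f_r(e))$ vanishes unless $e\in H$, so (4.2) bounds every derivative of $\hat\Psi$ that occurs. The $m$ factors of $\nu$ that depend on $v$, and their derivatives, are $O(\nu^{1/2})$. Return to the variable $v$, sum over $\bar v$, and apply the Cauchy-Schwarz inequality. This bounds the $(k+1)$-st derivative of the sum of the retained pieces by
$$C\big((j+1)^2/\delta\big)^{k+1}\|\Psi_h^*\|_{L^2}.$$
The term $S=\emptyset$ satisfies the same bound without any substitution. Taylor's theorem now gives a polynomial $T_\varrho$ of degree at most $k$ with
$$|\mathbb E\Psi(G_r)-T_\varrho(r)|\le CM\varrho^{d+1/2}\qquad(0\le r\le\varrho). \tag{4.3}$$
The choices of $s$, $\psi_{\bar v}$ and $A^+$ do not depend on $(X,\xi)$, which enters only through $f_r$. By the chain rule, the coefficient of $r^l$ in $T_\varrho$ belongs to $\mathcal P_l$.

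*Step 4: passing to the limit.* By (4.3), $T_\varrho-T_{\varrho/2}=O(M\varrho^{d+1/2})$ on $[0,\varrho/2]$. So their coefficients of $r^l$ differ by $O(M\varrho^{d+1/2-l})$. For $l\le d$, these coefficients converge as $\varrho\to0$ to some $\Pi_l\in\mathcal P_l$, with error $O(M\varrho^{d+1/2-l})$. For $l>d$, summing from a fixed initial scale shows that the coefficients themselves are $O(M\varrho^{d+1/2-l})$. Applying (4.3) with $\varrho/2<r\le\varrho$ completes the proof. ∎

### 4.3. Cancellation Among Simplices

For a graph $G$ with a marked vertex $0$, let
$$\kappa(G):=\sum_{\sigma\ni0}\frac{(-1)^{|\sigma|-1}}{|\sigma|},$$
where $\sigma$ runs over cliques. The Euler characteristic of a clique complex is the sum of $\kappa$ over all choices of the marked vertex. The number of terms in $\kappa$ is exponential in $j$, but most of them cancel.

**Lemma 4.2.** *For all $\eta>0$ and $q<\infty$ there are $h>0$ and $C$ such that $\|\kappa_h^*\|_{L^q}\le Ce^{\eta j}$ for all $j$.*

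*Proof.* Tile $\mathbb R^d$ by cubes of side $h$. For a clique $\sigma\ni0$ of an $h$-compatible graph, let $P(\sigma)$ be the convex hull of the centers of the cubes containing its points. Its diameter is at most $1+h+\sqrt d\,h$.

Fix such a polytope $P$. Call a cube with center in $P$ *deep* if the ball of radius $(2\sqrt d+2)h$ about its center lies in $P$, and *shallow* otherwise. A point in a deep cube is within $1-h$ of every point in a cube with center in $P$. Also, the center of a deep cube is not a vertex of $P$. So adding or removing vertices $a\ge1$ that lie in deep cubes preserves both the clique property and the equation $P(\sigma)=P$.

Suppose that there are $\ell$ such vertices, and that $N_P$ of the points $u_1,\dots,u_j$ lie in shallow cubes. The cliques with $P(\sigma)=P$ form at most $2^{N_P}$ Boolean intervals. An interval with least element $\sigma_0$ contributes
$$\int_0^1(-x)^{|\sigma_0|-1}(1-x)^\ell\,dx\in[-1,1]$$
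to $\kappa$. Hence $\kappa_h^*\le\sum_P2^{N_P}$, and the number of possible $P$ depends only on $h$ and $d$.

The shallow cubes lie within $O(h)$ of the boundary of a bounded convex set, so their total volume is $O(h)$. Thus $\mathbb E\,2^{qN_P}\le(1+C2^qh)^j$. Taking $h$ small gives the result. ∎

### 4.4. A Gauss-Bonnet Formula

**Theorem 4.3.** *For the Vietoris-Rips filtration and each $j$, there are $a_{j,l}\in\mathcal I_l$ such that*
$$V^jp_j(r)=r^{d(j-1)}\Big(\sum_{l=0}^da_{j,l}(X)r^l+O(r^{d+1/2})\Big). \tag{4.4}$$
*Moreover, there are an integer $n$ and real numbers $c_2,\dots,c_n$, depending only on $d$, such that for every $X$,*
$$\chi(X)=\sum_{j=2}^nc_j\,a_{j,d}(X).$$
*In particular, $\chi(X)$ is determined by the expected Vietoris-Rips persistence measures of samples of at most $n$ points.*

*Proof.* Apply Lemma 4.1 to the indicator of the complete graph on $j$ vertices, and integrate over the position of the first point. This gives (4.4). Both the error constant and $|a_{j,l}|$ are at most $C^j$.

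Let $E(t,r)$ be the expected Euler characteristic at scale $r$ of a Poisson process of intensity $tr^{-d}\,\mathrm{vol}$, where $t\ge1$. Counting simplices and using (4.4), we find that for fixed $t$ and $r\to0$,
$$E(t,r)=\sum_{l=0}^dA_l(t)r^{l-d}+o(1),\qquad A_l(t):=\sum_{j\ge1}\frac{(-1)^{j-1}t^j}{j!}a_{j,l}. \tag{4.5}$$
We claim that $A_d(t)\to\chi(X)$ as $t\to\infty$.

By the Mecke formula, $E(t,r)=tr^{-d}\int_X\mathbb E\kappa(G_r)\,d\mathrm{vol}$, where the number $j$ of points in $G_r$ is now Poisson with mean $t/\nu_0$. Fix $\epsilon>0$. Apply Lemmas 4.1 and 4.2 with $\eta$ small, and average over $j$. This approximates $E(t,r)$ by a polynomial in $1/r$, which must be the one in (4.5). We obtain
$$\Big|E(t,r)-\sum_{l=0}^dA_l(t)r^{l-d}\Big|\le C_\epsilon e^{\epsilon t}r^{1/2}\qquad(t\ge1,\ r\le r_\epsilon). \tag{4.6}$$

Let $\mathcal B$ be the event that the process is not $\alpha r$-dense. Outside $\mathcal B$, the complex has Euler characteristic $\chi(X)$ by Theorem 2.1. Adding a point cannot cause $\mathcal B$. So the Mecke formula and the Cauchy-Schwarz inequality bound the contribution of $\mathcal B$ to $E(t,r)$ by
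$$tr^{-d}V\sup_\xi\|\kappa(G_r)\|_{L^2}\,\mathbb P(\mathcal B)^{1/2}.$$
By (2.3) and Lemma 4.2, there is $c'>0$, independent of $\epsilon$, such that
$$|E(t,r)-\chi(X)|\le C_\epsilon r^{-2d}e^{(\epsilon-c')t}\qquad(t\ge1,\ r\le r_\epsilon). \tag{4.7}$$

Take $\epsilon=c'/(6d+2)$ and $r=ze^{-3\epsilon t}$ with $z\in[1,2]$. The right sides of (4.6) and (4.7) both tend to zero. Thus $\sum_lA_l(t)r^{l-d}$, which is a polynomial in $1/z$ of degree at most $d$, converges to $\chi(X)$ uniformly on $[1,2]$. Its constant term is $A_d(t)$, and the claim follows.

Let $\mathcal L\subset\mathcal I_d$ be the span of all the $a_{j,d}$. It is closed under pointwise limits, so it contains each $A_d(t)$, and hence $\chi$. Therefore $\chi$ is a finite linear combination of the $a_{j,d}$. Finally, $a_{1,d}=0$, and the last assertion follows from Lemma 2.2. ∎

**Proposition 4.4.** *For two-dimensional shapes, $\chi$ is a linear combination of $a_{2,2}$ and $a_{3,2}$.*

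*Proof.* The coefficients of $J_2$ are linear in the inner products of the entries of the second fundamental form $\mathrm{II}$. Averaging over frames leaves only $|\mathrm{II}|^2$ and $|\operatorname{tr}\mathrm{II}|^2$. By the Gauss equation and the Gauss-Bonnet theorem,
$$a_{j,2}=\alpha_j\int_X|\mathrm{II}^\circ|^2+\beta_j\chi(X)$$
for universal constants $\alpha_j,\beta_j$, where $\mathrm{II}^\circ$ is the trace-free part.

On the unit sphere, $\mathrm{II}^\circ=0$ and $f_r(0,u)=|u|^2$. So $\beta_2=0$. On a product of two round circles, short chords fall below geodesic lengths by a term of exact order three. So $\alpha_2>0$.

On the unit sphere, $\phi_\xi$ is the inverse of Lambert's equal-area projection, and
$$J_2(u,u')=\tfrac14(|u|^2+|u'|^2)\langle u,u'\rangle-\tfrac12|u|^2|u'|^2.$$
Suppose that $|u|,|u'|\le1$ and $|u-u'|=1$. Then $2\langle u,u'\rangle=|u|^2+|u'|^2-1\le|u|^2|u'|^2$, so $J_2\le-\frac14|u|^2|u'|^2$. The volume of $\{|u|,|u'|\le1,\ f_r(u,u')\le1\}$ therefore has a positive $r^2$ term. Hence $\beta_3>0$, and we can solve for $\chi$. ∎

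## 5. Manifolds with Indistinguishable Samples

In this section, we prove the converse. We embed manifolds so that points which are not close to each other become orthogonal. Certain ways of cutting and regluing then leave the law of a sample unchanged. We show that these are enough to pass between any two manifolds with the same Euler characteristic.

Fix $n$ and an interval $I\subset(0,\infty)$ containing $1$. The uniform case is $I=\{1\}$.

### 5.1. Grids and Embeddings

**Definition 5.1.** A *grid* on a manifold $U$ consists of a Riemannian metric, a smooth weight $w:U\to I$, and subsets $P_\epsilon\subset U$ for $\epsilon>0$. For each compact $C\subset U$ and all small enough $\epsilon$, we require that $P_\epsilon\cap C$ is $\epsilon$-separated and that every point of $C$ is at distance less than $2\epsilon$ from $P_\epsilon$. We identify grids that agree for all small $\epsilon$.

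Grids can be restricted to open sets, transported by diffeomorphisms, and glued over finite open covers.

**Lemma 5.2.** *Let $Z$ be a closed manifold.*

1. *A grid defined near a compact set $C\subset Z$ agrees near $C$ with a grid on $Z$.*
2. *Every smooth involution $\iota$ of $Z$ preserves some grid.*

*Proof.* (1) Choose compact sets $C\subset C'\subset C''$ in the domain of the grid, each in the interior of the next. Extend the metric and the weight from a neighborhood of $C''$ by a partition of unity. Add to $P_\epsilon\cap C''$ a maximal set of points of $Z\setminus C'$ for which the union stays $\epsilon$-separated.

(2) Take $w=1$ and an invariant metric. Let $P_\epsilon$ be maximal among invariant $\epsilon$-separated sets. Suppose that $\operatorname{dist}(x,P_\epsilon)\ge2\epsilon$. If $\operatorname{dist}(x,\iota x)\ge\epsilon$, we could add both $x$ and $\iota x$. Otherwise, for small $\epsilon$, their midpoint is unique and hence fixed by $\iota$, and we could add it. Both cases contradict maximality. ∎

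Fix a smooth $\psi:[0,\infty]\to[0,1]$ that equals $1$ on $[0,0.01]$, vanishes on $[1,\infty]$, and has negative derivative in between. For a closed manifold $Z$ with a grid, define
$$\Phi_\epsilon:Z\to\mathbb R^{P_\epsilon},\qquad\Phi_\epsilon(x)=\Big(\psi\Big(\frac{\operatorname{dist}(x,p)}{200\epsilon}\Big)\Big)_{p\in P_\epsilon}.$$

**Lemma 5.3.** *There are $C_d,c_d>0$, depending only on $d$, such that for all small $\epsilon$ the map $\Phi_\epsilon$ is an embedding, $|\Phi_\epsilon|\le C_d$, and the image has reach at least $c_d$.*

*Proof.* Write $\Phi=\Phi_\epsilon$ and measure lengths in units of $200\epsilon$. For small $\epsilon$, the sectional curvatures lie in $[-1,1]$ and the injectivity radius exceeds $10$. Every point is within $0.01$ of $P_\epsilon$. By volume comparison, a ball of radius $2$ contains boundedly many points of $P_\epsilon$. Hessian comparison then bounds $\Phi$ and its first two derivatives in terms of $d$. So, with $t=\operatorname{dist}(x,y)$,
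$$\operatorname{dist}\big(\Phi(y)-\Phi(x),\,D\Phi(T_xZ)\big)\le C\min(t,1)^2.$$
By (2.1), it remains to show that $|\Phi(x)-\Phi(y)|\ge c\min(t,1)$. This also shows that $\Phi$ is an injective immersion.

If $t\ge0.1$, choose $p\in P_\epsilon$ within $0.01$ of $x$. The $p$-th coordinates differ by at least $1-\psi(0.09)$.

If $t<0.1$, take a unit speed geodesic $\gamma$ with $\gamma(\frac12)=x$ and $\gamma(\frac12+t)=y$. Choose $p\in P_\epsilon$ within $0.01$ of $\gamma(0)$. The function $f(s)=\operatorname{dist}(\gamma(s),p)$ is convex on $[0,1]$ and satisfies $|f(s)-s|\le0.01$. So its slope is at least $0.96$ for $s\ge\frac12$. Since $\psi'$ is bounded away from zero on $[0.49,0.61]$, the $p$-th coordinates differ by at least $ct$. ∎

Let $m_\epsilon$ be $w$ times the volume measure that $\Phi_\epsilon$ induces on $Z$. We write $Z\sim_nZ'$ if, for all small $\epsilon$, the image of $m_\epsilon^{\otimes n}$ under the Gram map
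$$(x_1,\dots,x_n)\mapsto\big(\langle\Phi_\epsilon(x_a),\Phi_\epsilon(x_b)\rangle\big)_{a,b}$$
is the same for $Z$ and $Z'$. This is an equivalence relation on closed manifolds with grids.

The inner product $\langle\Phi_\epsilon(x),\Phi_\epsilon(y)\rangle$ vanishes when $\operatorname{dist}(x,y)\ge400\epsilon$. Otherwise it depends only on the grid in $B(x,1000\epsilon)$. So does the density of $m_\epsilon$ at $x$.

### 5.2. Two Operations That Preserve Samples

Let $c:\Sigma\times(-1,1)\to Z$ be a collar of a closed hypersurface $\Sigma$, possibly disconnected, and let $\iota$ be an involution of $\Sigma$. The *twist* $Z'$ is obtained by gluing $\Sigma\times(-1,1)$ to $Z\setminus c(\Sigma\times\{0\})$. We identify $(u,t)$ with $c(u,t)$ for $t<0$, and with $c(\iota u,t)$ for $t>0$. Narrowing the collar does not change $Z'$.

Call the twist *admissible* for a grid on $Z$ if $\iota\times\mathrm{id}$ preserves the grid on some narrower collar. In that case $Z'$ inherits a grid.

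**Lemma 5.4.** *If $Z'$ is an admissible twist of $Z$, then $Z\sim_nZ'$.*

*Proof.* We may assume that the grid is invariant on the whole collar. In either manifold, call $t$ the *height* of a point of the collar. For $s\in(0,1)$, define $T_s:Z\to Z'$ to send $c(u,t)$ to $(u,t)$ when $t\le s$, and to be the identity elsewhere. This bijection preserves heights. Away from height $s$, it is a diffeomorphism that preserves the grids.

Choose disjoint closed intervals $I_0,\dots,I_n\subset(0,1)$ of positive length, with midpoints $s_0,\dots,s_n$. The heights of $n$ points miss at least one of these intervals. Let $\Omega_l\subset Z^n$ consist of the tuples for which $I_l$ is the first interval missed, and define $\Omega_l'\subset(Z')^n$ in the same way. Applying $T_{s_l}$ to each point maps $\Omega_l$ bijectively to $\Omega_l'$.

For small $\epsilon$, all points of these tuples are farther than $1000\epsilon$ from height $s_l$. By the locality noted above, the bijection preserves $m_\epsilon^{\otimes n}$ and the Gram matrix. Now sum over $l$. ∎

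The second operation needs nonconstant weights. Write $kT$ for the disjoint union of $k$ copies of $T$.

**Lemma 5.5.** *Suppose that $I$ is open. There is an even $k$ such that, for every closed $d$-manifold $T$, there are grids on $kT$ and $(k+1)T$ with*
$$Y\sqcup kT\sim_nY\sqcup(k+1)T$$
*for every closed $d$-manifold $Y$ with a grid.*

*Proof.* Choose distinct $w_1,\dots,w_n\in I$. The first $n$ power sums have an invertible Jacobian at this point. So for a large even $K$ there are $w_1',\dots,w_n'\in I$ with
$$\sum_i(w_i')^j=\sum_iw_i^j+1/K\qquad(1\le j\le n).$$
Let $k=Kn$. Give all copies of $T$ the same metric and the same sets $P_\epsilon$, and give each a constant weight. On $kT$, use each $w_i'$ exactly $K$ times. On $(k+1)T$, use each $w_i$ exactly $K$ times, and the weight $1$ once more. The two lists have equal power sums in degrees $1,\dots,n$.

Classify the $n$-tuples by which indices lie in $Y$, and by how the other indices are partitioned among the copies of $T$. Points in different parts are orthogonal. So a partition with block sizes $n_1,\dots,n_l$ contributes a fixed measure on Gram matrices, multiplied by $\sum\lambda_{i_1}^{n_1}\cdots\lambda_{i_l}^{n_l}$. Here $\lambda$ is the list of weights and the sum is over distinct indices. This sum is a universal polynomial in the power sums of degrees $1,\dots,n$. ∎

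### 5.3. From Cobordisms to Twists

**Lemma 5.6** ([CF65]). *A closed manifold with even Euler characteristic is cobordant to the mapping torus of an involution.*

*Proof.* We include a proof for completeness. The classes of such mapping tori form a homogeneous ideal $\mathcal T$ of the cobordism ring, on which $\chi$ is even. It suffices to find a generator in $\mathcal T$ in each dimension $d\ne2$ listed in Theorem 2.3. The quotient by $\mathcal T$ is then generated by $\mathbb{RP}^2$, all of whose powers have odd Euler characteristic.

Let $a$ be the largest power of two dividing $d+1$, and let $b=d-a$. Then $1\le a<b$, and $\binom{d+1}a$ is odd. Let $E$ be the mapping torus of the involution of $\mathbb{RP}^a\times\mathbb{RP}^b$ that changes the sign of the last coordinate $z_b$ of the second factor. Then
$$H^*(E;\mathbb F_2)=\mathbb F_2[x,y,z]/(x^2,\ y^{a+1},\ z^{b+1}+xz^b),$$
with top class $y^az^{b+1}$. The total Stiefel-Whitney class is $(1+y)^{a+1}(1+z)^b(1+z+x)$. Hence $s_d(E)=(b+1)z^d+d\,xz^{d-1}=0$, since both terms vanish if $a\ge2$ and they cancel if $a=1$.

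The equation $\sum_{i=0}^ay_iz_i=0$ in homogeneous coordinates does not involve $z_b$. It defines a smooth hypersurface $H\subset E$ that is again the mapping torus of an involution. Since $H$ is dual to $y+z$,
$$s_d[H]=\langle(y+z)^{d+1},[E]\rangle=\tbinom{d+1}a\ne0.\qquad∎$$

**Proposition 5.7.** *Let $Q_0,Q_1$ be closed $d$-manifolds with grids such that $Y\sqcup Q_0\sim_nY\sqcup Q_1$ for every closed $d$-manifold $Y$ with a grid. Let $A,M_0,M_1$ be nonempty closed $d$-manifolds. Suppose that $M_a$ is cobordant to $A\sqcup Q_a$ for $a=0,1$, and that*
$$\chi(M_0)-\chi(Q_0)=\chi(M_1)-\chi(Q_1).$$
*Then $M_0$ and $M_1$ have grids for which $M_0\sim_nM_1$.*

*Proof.* *Step 1: matching the handles.* Put $N_0^a=A\sqcup Q_a$ and choose a connected cobordism $W_a$ from $N_0^a$ to $M_a$. We may assume that
$$\chi(W_0,N_0^0)=\chi(W_1,N_0^1). \tag{5.1}$$
For even $d$ this is automatic, because $\chi(W_a,N_0^a)=\frac12(\chi(M_a)-\chi(N_0^a))$. For odd $d$ we take connected sums with copies of $\mathbb{RP}^{d+1}$, each of which lowers $\chi$ by one.

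Choose handle decompositions as in Section 2.3. For $q=1,\dots,d-1$ in turn, add canceling pairs of indices $(q,q+1)$ until $W_0$ and $W_1$ have equally many $q$-handles. By (5.1), they then have equally many $d$-handles as well. So both have the same sequence of indices $q_1\le\dots\le q_L$. Denote the level sets by $N_0^a,\dots,N_L^a=M_a$. After isotopies of the attaching maps, all the surgeries avoid a fixed closed ball $B\subset A$.

*Step 2: surgeries as twists.* For $q=q_i$, let $K_i=S^q\times S^{d-q}$. Using two disjoint round discs in $S^q$, choose disjoint regions $R_i^0,R_i^1\subset K_i$ of the form $D^q\times S^{d-q}$. Also choose a closed ball $B_i\subset K_i$ that misses both.

The $i$-th surgery removes a tube $S^{q-1}\times D^{d-q+1}$ from $N_{i-1}^a$. The boundaries of this tube and of $R_i^a$ are two copies of $S^{q-1}\times S^{d-q}$. Give them narrow collars whose positive sides point inward, and let $\iota$ exchange the two copies. The resulting twist exchanges the tube with $R_i^a$. It therefore takes
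$$N_{i-1}^a\sqcup K_i\quad\text{to}\quad N_i^a\sqcup S^d, \tag{5.2}$$
where the sphere is $\partial(D^q\times D^{d-q+1})$. The ball $B$ ends up in $N_i^a$, and $B_i$ ends up in the sphere.

*Step 3: choosing the grids.* Choose any grid on $A$. Suppose that $N_{i-1}^0$ and $N_{i-1}^1$ have grids. For each $a$, copy the grid on the collar in $N_{i-1}^a$ to the collar of $\partial R_i^a$. The two collars in $K_i$ are disjoint. So Lemma 5.2(1) gives a single grid on $K_i$ for which (5.2) is admissible for both values of $a$. The manifolds $N_i^0$ and $N_i^1$ inherit grids, and the induction continues.

*Step 4: absorbing the spheres.* Form $Y=A\#K_1\#\cdots\#K_L$, joining a small ball inside $B$ to a small ball inside $B_i$ for each $i$. By Lemma 5.2(1), $Y$ has a grid that agrees with the chosen ones outside $B,B_1,\dots,B_L$.

The twists (5.2) take place away from these balls. So they can be performed in order on $Y\sqcup Q_a$, and they remain admissible. The result is $M_a\#S^d\#\cdots\#S^d\cong M_a$. By Lemma 5.4,
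$$M_0\sim_nY\sqcup Q_0\sim_nY\sqcup Q_1\sim_nM_1.\qquad∎$$

**Theorem 5.8.** *For each $d$ there is $\tau_d>0$ with the following property. Let $M_0,M_1$ be nonempty closed $d$-manifolds, let $n\ge1$, and let $\eta>0$. Then there are shapes $X_a\cong M_a$ in the unit ball of some $\mathbb R^N$, with reach at least $\tau_d$, and probability measures $\mu_a$ on $X_a$, such that:*

1. *the distance matrix of $n$ independent points has the same law under $\mu_0$ and $\mu_1$;*
2. *each $\mu_a$ has a smooth density, with respect to the uniform measure, that lies between $(1+\eta)^{-1}$ and $1+\eta$;*
3. *if $\chi(M_0)=\chi(M_1)$, then both measures are uniform.*

*Proof.* We apply Proposition 5.7 with $A=M_0$.

Suppose first that $\chi(M_0)=\chi(M_1)$, and take $I=\{1\}$. By Lemma 5.6, $M_0\sqcup M_1$ is cobordant to the mapping torus $Q_1$ of an involution $\iota$ of a closed manifold $F$. Let $Q_0=F\times S^1$, with a grid invariant under $\iota\times\mathrm{id}$, as in Lemma 5.2(2). Then $Y\sqcup Q_1$ is an admissible twist of $Y\sqcup Q_0$ for every $Y$. Since $Q_0$ bounds and $\chi(Q_0)=\chi(Q_1)=0$, the proposition applies.

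Otherwise $d$ is even. Take $I=((1+\eta)^{-1/2},(1+\eta)^{1/2})$. Adding a disjoint sphere raises $\chi$ by two, and a connected sum with $S^1\times S^{d-1}$ lowers it by two. Neither changes the cobordism class. So there is $T$ cobordant to $M_0\sqcup M_1$ with $\chi(T)=\chi(M_1)-\chi(M_0)$. Let $Q_0=kT$ and $Q_1=(k+1)T$ be as in Lemma 5.5. Since $k$ is even, the proposition applies.

In both cases $M_0\sim_nM_1$. For small $\epsilon$, let $X_a=\Phi_\epsilon(M_a)/C_d$, padded with zero coordinates if necessary. Let $\mu_a$ be the normalized image of $m_\epsilon$. Lemma 5.3 gives the bound on the reach, with $\tau_d=c_d/C_d$. Gram matrices determine distance matrices, which gives (1). Parts (2) and (3) follow from the choice of $I$. ∎

## 6. Consequences for Learning

Let $F$ be a function on diffeomorphism classes of closed $d$-manifolds. We say that $F$ is *determined by samples of size $n$* if $F(X)=F(X')$ whenever two $d$-dimensional shapes satisfy $E_{m,k}(X)=E_{m,k}(X')$ for all $m\le n$ and all $k$.

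**Theorem 6.1.** *For the Čech filtration and for the Vietoris-Rips filtration, $F$ is determined by samples of some size $n$ if and only if it is a function of the Euler characteristic. In that case $n$ can be chosen to depend only on $d$.*

*Proof.* Functions of $\chi$ are determined, by Theorems 3.3 and 4.3. Conversely, suppose that $F$ is determined by samples of size $n$ and that $\chi(M_0)=\chi(M_1)$. The shapes in Theorem 5.8 have the same distance matrix laws for all $m\le n$. Hence they have the same measures $E_{m,k}$, and $F(M_0)=F(M_1)$. ∎

The same argument shows that only constant functions $F$ are determined if densities close to uniform are allowed.

On compact families, the positive result can be realized by polynomials in linear features, which are the classifiers used in [EHPR22].

**Corollary 6.2.** *Let $(X_\theta)$ be a family of $d$-dimensional shapes in $\mathbb R^N$, indexed by a compact metric space. Suppose that the uniform measures vary weakly continuously and that $\chi(X_\theta)$ is locally constant. Let $n$ be as in Theorem 3.3 or Theorem 4.3. Then there are $f_1,\dots,f_L\in C_c(\mathbb W)$, sizes $m_i\le n$, degrees $k_i$, and a polynomial $p$ such that, for all $\theta$,*
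$$\Big|\,p\Big(\int f_1\,dE_{m_1,k_1}(X_\theta),\dots,\int f_L\,dE_{m_L,k_L}(X_\theta)\Big)-\chi(X_\theta)\Big|<\tfrac12.$$

*Proof.* By stability of persistence diagrams, $\int f\,dD_k$ is a bounded continuous function of an $m$-tuple. So each feature is continuous in $\theta$. Identify parameters on which all features agree. The quotient is a compact Hausdorff space whose points are separated by the features. By Theorem 3.3 or 4.3, $\chi$ descends to a continuous function on it. Now apply the Stone-Weierstrass theorem. ∎

The negative result applies to the persistence diagram $D_k(X)$ of the filtration of $\mathbb R^N$ by distance to $X$.

**Corollary 6.3.** *Suppose that $M_0$ and $M_1$ have different $k$-th Betti numbers, and let $(X_a,\mu_a)$ be as in Theorem 5.8. Let $\hat D$ be any estimator computed from the distance matrices of any number of independent samples, each of size at most $n$. Then, for at least one $a$, the bottleneck distance from $\hat D$ to $D_k(X_a)$ is at least $\tau_d/4$ with probability at least $\frac12$.*

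*Proof.* The filtration has constant homology on $[0,\tau_d)$. So the bars born at $0$ correspond to a basis of the reduced homology of $M_a$ in degree $k$, and they live at least until $\tau_d$. No other bar is born before $\tau_d$. The two diagrams therefore have bottleneck distance at least $\tau_d/2$, and the open balls of radius $\tau_d/4$ around them are disjoint. The estimator has the same law in both cases, so one of these balls has probability at most $\frac12$. ∎

For example, this applies to uniform samples from $S^3$ and the three-torus, for every $n$.

## 7. Discussion

We have shown that repeated uniform samples of bounded size reveal the dimension and the Euler characteristic of a closed manifold, and no other diffeomorphism invariant. For connected orientable surfaces this is the whole topology. In dimension three it is none of it.

The results have some limits. The formulas for $\chi$ involve limits at small scales, so the number of repetitions needed in practice depends on the shape and may be large. In Theorem 5.8, the ambient dimension and the volume grow with $n$. Growth of the volume is unavoidable for manifolds of different homotopy types, by the sampling bounds of [NSW08].

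Several questions remain. Is $\lfloor3d/2\rfloor+1$ optimal for the Čech filtration in even dimensions? The proof of Theorem 4.3 gives no explicit sample size in even dimensions $d\ge4$. Is a linear bound true there as well? Finally, what can be learned when the ambient dimension is fixed, or when the manifold has a boundary?
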